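# A SHORT PROOF OF THE RATE THEOREMS FOR ROBUST VARYING-COEFFICIENT ADDITIVE MODELS, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the $L_2$ and mean squared error rates stated by Hu, Huang and You (2021) for three-step spline M-estimators in a varying-coefficient additive model. The published hypotheses need three repairs, and we show by example that none can be omitted. The number of knots must not increase in order from one step to the next. Either the covariates are drawn independently across visits, or two terms are added to the rate. For a non-convex loss, a local minimizer is used; in that case we also assume that the score has bounded increments. With these provisos, the published rates hold for every order of smoothness, for unequal numbers of visits, and for discontinuous scores of convex losses. The proof uses one quadratic bound for all three steps and one local comparison for the initial estimator.

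*Key words and phrases:* B-spline, hole-filling, M-estimator, offset Rademacher complexity, varying-coefficient additive model.

## 1. Introduction

Longitudinal and functional data consist of repeated measurements on independent subjects, and the accuracy of a smoother depends on how often each subject is seen (Zhang and Wang (2016)). The varying-coefficient additive model (VCAM) of Zhang and Wang (2015) describes such data by the regression function

$$m(t,\mathbf x)=\alpha_0(t)+\sum_{k=1}^p\alpha_k(t)\beta_k(x_k).$$

Hu, Huang and You (2021), henceforth HHY, introduced a three-step spline M-estimator of its components. Their main results, Theorems 1 and 2, give rates of convergence for $\hat\beta_k$ and $\hat\alpha_k$.

Rates for spline M-estimators have been studied by He and Shi (1994) and Tang and Cheng (2008), among others. The usual method expands the criterion on a small sphere and shows that the nonlinear remainder is uniformly negligible. Kalogridis (2025) gives a recent version for the mean of functional data. Pointwise results usually rest on a Bahadur representation; see Cattaneo, Feng and Shigida (2024) for independent observations. The VCAM raises two further difficulties. The regressors in the last two steps are estimated, and the first step evaluates a bivariate fit along a line, where an $L_2$ bound alone gives too weak a rate.

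Our proof rests on two observations. First, every step minimizes the same criterion over an affine subspace of a nonrandom tensor-product space. A single quadratic bound, valid on that whole space, therefore covers estimated regressors at no cost. The remainder need not be negligible. Second, the fit along a line can be controlled by deleting the B-splines near that line and comparing the two values of the criterion. No covering numbers, exponential inequalities, eigenvalue bounds for design matrices, or Bahadur representations are needed, and convex and non-convex losses are treated together. Beyond textbook facts on splines, the only result quoted is the Efron–Stein inequality.

The tools are borrowed. Subtracting a quadratic from a Rademacher process is the device of Liang, Rakhlin and Sridharan (2015); see also Kanade, Rebeschini and Vaškevičius (2022). The contraction argument is that of Ledoux and Talagrand (1991), in the form given by Meir and Zhang (2003). Yan and Yao (2023) apply Rademacher complexities to least squares with repeated measurements. The local comparison is the hole-filling method of Widman (1971), and its conclusion parallels the locality of least-squares spline projections (Douglas, Dupont and Wahlbin (1975); Huang (2003)). The proofs of HHY are in an online supplement that we could not consult, so our comparison is with the methods described above.

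Theorems 1 and 2 of HHY are false as printed, and we prove them with the three repairs listed in the abstract. One added hypothesis, bounded increments of a non-convex score, is not shown to be necessary. HHY impose it for convex losses, and it holds for the non-convex losses they name.

Section 2 describes the model and the estimator. Section 3 states the results and gives the counterexamples, and Section 4 concludes. The assumptions and proofs are in the Appendix.

## 2. Model and Estimation Method

### 2.1. Model assumptions

Subject $i\le n$ is observed at $n_i$ times, and

$$y_{ij}=m(z_{ij})+\varepsilon_{ij},\qquad z_{ij}=(t_{ij},\mathbf x_{ij})\in[0,1]^{p+1},\qquad \varepsilon_{ij}=U_i(t_{ij})+e_{ij}.$$

The times $t_{ij}$, the trajectories $U_i$, and the errors $e_{ij}$ form three independent i.i.d. families, and the $n_i$ are nonrandom. Each $z_{ij}$ has the law $P$ of $(T,\mathbf X)$. The components are identified by $\int_0^1\alpha_k=1$ and $\mathrm E\beta_k(X_k)=0$, for $k\ge1$. We allow two designs.

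- **(D0)** The $z_{ij}$ are i.i.d. and independent of the $U_i$ and $e_{ij}$. We put $\lambda=0$.
- **(D1)** $\mathbf x_{ij}=\mathbf X_i(t_{ij})$, where the $\mathbf X_i$ are i.i.d. processes independent of the times, trajectories and errors. We put $\lambda=1$.

Design D0 is that of Example 1 in HHY. Design D1 includes smooth and time-invariant covariates. Write

$$N=\sum_i n_i,\qquad \bar N_{\rm H}=\Big(\frac1n\sum_i \frac1{n_i}\Big)^{-1},\qquad M=n\bar N_{\rm H},\qquad P_ng=\frac1n\sum_i\frac1{n_i}\sum_j g_{ij}.$$

The squares of the weights in $P_n$ sum to $1/M$, and $M\le N$.

### 2.2. Three-step M-estimation method

Let $\mathcal S(K)$ be the splines of order $q$ with $K$ interior knots. The knots are nonrandom, and all knot intervals have length of order $1/(K+1)$. Following Wang and Yang (2007), let $\mathcal S_k^0(K)$ be the subspace on which $\mathrm Es(X_k)=0$. Set

$$\mathcal G(K,K')=\mathcal S(K)+\sum_{k=1}^p\mathcal S(K)\otimes\mathcal S_k^0(K'),$$

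where $\mathcal S(K)$ acts on $t$ and $\mathcal S_k^0(K')$ on $x_k$. Each step minimizes $L_n(f)=P_n\rho(y-f)$ for a given loss $\rho$.

**Step I.** Minimize over $\mathcal G(\hbar_{\rm C},\hbar_{\rm A})$, obtaining $\hat f_0(t)+\sum_k\hat f_k(t,x_k)$. For any fixed $x_{k0}$ with $\beta_k(x_{k0})\ne0$, put

$$\hat\alpha_{0,\rm I}=\hat f_0,\qquad \hat\alpha_{k,\rm I}(t)=\frac{\hat f_k(t,x_{k0})}{\int_0^1\hat f_k(s,x_{k0})\,ds}.$$

This is (2.4) of HHY, in which the factor involving $t_{k0}$ cancels.

**Step II.** Minimize over $\hat\alpha_{0,\rm I}+\sum_k\hat\alpha_{k,\rm I}\check\beta_k$, with $\check\beta_k\in\mathcal S_k^0(K_{\rm A})$. Put $\hat\beta_k=\check\beta_k-\mu_k$, where $\mu_k=N^{-1}\sum_{ij}\check\beta_k(x_{ijk})$.

**Step III.** Minimize over $a_0+\sum_ka_k\hat\beta_k$, with $a_k\in\mathcal S(K_{\rm C})$. Put $\hat\alpha_0=a_0$ and $\hat\alpha_k=a_k/\int_0^1a_k$.

For convex $\rho$, any global minimizer may be taken. For non-convex $\rho$, we take any minimizer among the fits with $\|f-m\|_\infty\le c_0$, where $c_0$ is a sufficiently small constant. This constraint turns out to be inactive, so the result asserts the existence of good local minimizers, as in Fan and Jiang (2000).

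## 3. Asymptotic Results

### 3.1. Consistency of three-step M-estimators

Let $h=\hbar_{\rm A}\vee\hbar_{\rm C}$, let $r$ be the order of smoothness in Assumption A3, and define

$$\kappa^2=\frac{h^2}{M}+\lambda\Big(\frac hn+\frac{\sum_in_i^2}{N^2}\Big).$$

The mean squared error (MSE) of an estimator is the average of its squared error over the $N$ design points. Theorem 1 treats both sets of components.

**Theorem 1.** *Suppose that A1–A4 and M2 hold, together with either M1, or N1 and N2. Let*

$$\hbar_{\rm A}\asymp\hbar_{\rm C},\quad K_{\rm C}\to\infty,\quad K_{\rm C}=O(K_{\rm A}),\quad K_{\rm A}=O(h),\quad h\kappa\to0,\quad h^2=O(n).$$

*Then, under D0 or D1,*

$$\|\hat\beta_k-\beta_k\|_{L_2}^2=O_p\Big(K_{\rm A}^{-2r}+\kappa^2+\frac1n\Big),\qquad \|\hat\alpha_k-\alpha_k\|_{L_2}^2=O_p\Big(K_{\rm C}^{-2r}+\kappa^2+\frac1n\Big),$$

*and the MSEs obey the same bounds. For non-convex $\rho$, with probability tending to one, each of the three fits is a local minimizer of its unconstrained problem.*

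The next statement is Theorems 1 and 2 of HHY, repaired. Condition (3.1) is part of the hypothesis of their Theorem 1.

**Corollary 1.** *Adopt the assumptions A, M and N of Theorem 1, and suppose that $K_{\rm A}\to\infty$ and*

$$h=O(K_{\rm A}),\qquad h^2K_{\rm A}^{2r}=o(n\bar N_{\rm H}),\qquad K_{\rm A}^{2r}=O(n).\tag{3.1}$$

*Suppose also that $K_{\rm A}=O(\hbar_{\rm A}\wedge\hbar_{\rm C})$. Under D0, in both the $L_2$ and the MSE sense,*

$$\|\hat\beta_k-\beta_k\|^2=O_p\Big(K_{\rm A}^{-2r}+\frac{K_{\rm A}}{n\bar N_{\rm H}}+\frac1n\Big).$$

*If in addition $K_{\rm C}\asymp K_{\rm A}$, then in both senses*

$$\|\hat\alpha_k-\alpha_k\|^2=O_p\Big(K_{\rm C}^{-2r}+\frac{K_{\rm C}}{n\bar N_{\rm H}}+\frac1n\Big).$$

*Both conclusions hold under D1 if $h/n+\sum_in_i^2/N^2=o(K_{\rm A}^{-2r})$, which is automatic when $\max_in_i=O(K_{\rm A})$.*

**Remark 1.** Theorem 2 of HHY puts no condition on Step I, and we read it as inheriting those of their Theorem 1. It assumes $K_{\rm A}=O(K_{\rm C})$, to which we add $K_{\rm C}=O(K_{\rm A})$. Their Assumption A5 and the first half of their M2 are not needed.

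**Remark 2.** In Corollary 1 the bias term dominates. We make no claim for $K_{\rm A}\asymp M^{1/(2r+1)}$, the choice discussed in Remark 2(i) of HHY. That choice is incompatible with (3.1) once $K_{\rm A}=O(h)$.

### 3.2. Need for the repairs

**Example 1 (knots).** Take $p=q=r=1$, $n_i=1$, squared loss, standard normal errors, and $\alpha_1\equiv1$. Let $\varrho_i$ equal $+1,-1,+1,\dots$ on successive dyadic intervals of length $2^{-i}$, so that $t=1/2-\sum_{i\ge1}2^{-i-1}\varrho_i(t)$. Give $(T,X)$ the density

$$1+\sum_{i\ge1}\frac{\varrho_i(t)\varrho_i(x)}{2i^2}.$$

Fix large integers $j<j'$, and put $b_j=2^{-j-3}(j+1)^{-2}$. In Step I use $2^j$ equal intervals for each variable, and let a bar denote averaging over these intervals. Both marginals are uniform on each cell. Hence $\hat\alpha_{0,\rm I}\to\bar\alpha_0$ and $\hat\alpha_{1,\rm I}\to1$ in probability.

(i) Let $\alpha_0(t)=t$, and use $2^{j'}$ intervals in Step II. The normal equation in the direction $\varrho_{j+1}$ gives

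$$\int(\hat\beta_1-\beta_1)\varrho_{j+1}\to\mathrm E\{(T-\bar T)\varrho_{j+1}(X)\}=-b_j.$$

(ii) Let $\alpha_0=0$ and $\beta_1(x)=x-1/2$. Use $2^j$ intervals in Step II and $2^{j'}$ in Step III. Then $\hat\beta_1\to\bar\beta_1$, and $d=\beta_1-\bar\beta_1$ satisfies $\mathrm E(d\bar\beta_1\mid T)=0$. On a Step III interval $J$, the limiting intercept is therefore

$$\mathrm E(d\mid J)\{1+\mathrm E(\bar\beta_1\mid J)^2/\mathrm{Var}(\bar\beta_1\mid J)\}.$$

So the limit of $\|\hat\alpha_0-\alpha_0\|_{L_2}$ is at least $b_j$.

Now let $j$ and $j'$ grow slowly enough with $n$. The printed conditions of HHY's Theorem 1 hold in (i), and those of their Theorem 2 hold in (ii). Both theorems claim an error of order $2^{-j'}$, which fails whenever $2^{j'-j}/j^2\to\infty$.

**Example 2 (covariate processes).** Let $\mathbf X_i(t)\equiv\mathbf X_i$. The centering in Step II forces the MSE of $\hat\beta_k$ to be at least $\{\sum_in_i\beta_k(X_{ik})/N\}^2$. This does not tend to zero if $n_1/N\to1$, which the printed conditions permit.

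Balanced designs also need an extra term. If $U_i(t)\equiv U_i$ is normal, $p=1$, $\alpha_0=0$ and $\alpha_1=1$, the data are no more informative than $n$ pairs $(X_i,\beta_1(X_i)+U_i)$. However large the $n_i$ are, no estimator can then improve on $n^{-2r/(2r+1)}$ uniformly over a smoothness ball (Stone (1982)).

**Example 3 (global minimizers).** Let $\rho$ be Tukey's loss with threshold one and maximum one. Let the errors be symmetric and tightly concentrated near $-10$, $0$ and $10$, with masses $0.4$, $0.2$ and $0.4$. Then A4, N1 and N2 hold. A fit close to $m$ has average loss near $0.8$, whereas the same fit shifted by $10$ has average loss near $0.6$. The globally minimizing fits in Steps I and III therefore cannot approach $m$.

## 4. Conclusion

With the repairs above, the rate theorems of HHY follow from a quadratic bound and a local comparison. The local comparison is needed only for Step I, after which Steps II and III take a few lines each. We have not treated data-driven knots, asymptotic normality, or model identification.

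## Appendix

### A. Assumptions

The labels follow HHY. Write $\phi=\rho'$, and let $\mathrm E_t$ denote expectation given $t_{ij}=t$.

*Basic assumptions.*

- **(A1), (A2)** The density of $(T,\mathbf X)$, and hence each marginal density, is bounded away from zero and infinity.
- **(A3)** For an integer $1\le r\le q$, each $\alpha_k$ and $\beta_k$ has a Lipschitz derivative of order $r-1$.
- **(A4)** $\mathrm E_t\phi(\varepsilon)=0$ and $\sup_t\mathrm E_t\phi^2(\varepsilon)<\infty$.

*Assumption for every loss.*

- **(M2)** For some $c,C>0$, $|\phi(v+u)-\phi(v)|\le C$ for all $v$ and all $|u|\le c$.

*Assumption for a convex loss.*

- **(M1)** $\rho$ is convex, and $|\mathrm E_t\phi(\varepsilon+u)-\varpi(t)u|\le Cu^2$ for small $|u|$, where $\varpi$ is bounded away from zero and infinity.

*Assumptions for a non-convex loss.*

- **(N1)** $\phi$ is continuous and almost everywhere differentiable, and $\mathrm E_t\phi'(\varepsilon)$ is positive and continuous on $[0,1]$.
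- **(N2)** $\mathrm E_t\,\omega(a)=o(a)$ as $a\to0$, uniformly in $t$, where $\omega(a)=\sup_{|u|\le a}|\phi(\varepsilon+u)-\phi(\varepsilon)-\phi'(\varepsilon)u|$.

Assumption M2 holds for every bounded or Lipschitz score, including those of Hampel and Tukey.

### B. Proofs

Constants $c,C>0$ and those implicit in $\lesssim$ do not depend on $n$. The norm $\|\cdot\|$ is that of $L_2(P)$, which is equivalent to the Lebesgue norm. Put $\delta^2=h^{-2r}+\kappa^2+1/n$. The conditions of Theorem 1 give $h\delta^2\to0$.

#### B.1. Preliminaries

We use three standard facts (see de Boor (2001)).

- **(S1)** A function $g$ as in A3 has an approximant $g^*\in\mathcal S(K)$ with $\|g-g^*\|_\infty\lesssim K^{-r}$. If $g$ is centered, $g^*$ may be taken centered.
- **(S2)** On an interval or rectangle, the maximum of the square of a polynomial of bounded degree is at most a constant times its average.
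- **(S3)** Each B-spline is supported on at most $q$ consecutive knot intervals. The B-splines $B_b$ that do not vanish on a knot interval $I$ satisfy $\int_I(\sum_b\theta_bB_b)^2\asymp|I|\sum_b\theta_b^2$.

The equivalence in S3 expresses local linear independence. Its constants are uniform because, after rescaling $I$, the neighboring knots range over a compact set. From S1 and S2,

$$\|s-g\|_\infty\lesssim K^{1/2}(\|s-g\|+K^{-r}),\qquad s\in\mathcal S(K).\tag{B.1}$$

Suppose that $\mathrm Eg_k(t,X_k)=0$ for every fixed $t$ and $k\ge1$. Then $g_0(t)$ and the $g_k(t,x_k)$ are orthogonal under the product of the marginals of $P$. That product is comparable to $P$, so, as in Stone (1985),

$$\Big\|\sum_{l=0}^pg_l\Big\|^2\asymp\sum_{l=0}^p\|g_l\|^2.\tag{B.2}$$

Next, define the nondecreasing function

$$\psi(a)=\psi(\varepsilon,a)=\sup_{|u|\le a\wedge c_0}|\phi(\varepsilon+u)-\phi(\varepsilon)|.$$

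For small enough $c_0$, either set of loss assumptions gives

$$\mathrm E_t\{\rho(\varepsilon+u)-\rho(\varepsilon)\}\asymp u^2\ \ (|u|\le c_0),\qquad \psi\le C,\qquad \mathrm E_t\psi(a)\lesssim a\ \ (a\ge0).\tag{B.3}$$

The first relation follows by integrating $\mathrm E_t\phi(\varepsilon+u)$, which is a bounded positive multiple of $u$, and the second is M2. For the third, in the convex case use $\psi(a)\le\phi(\varepsilon+a)-\phi(\varepsilon-a)$. In the non-convex case use $\psi(a)\le a|\phi'(\varepsilon)|+\omega(a)$ and $c_0|\phi'(\varepsilon)|\le C+\omega(c_0)$.

Because (B.3) is local, we modify the criterion away from the truth. Let $\bar u$ be the point of $[-c_0,c_0]$ nearest to $u$, and set

$$\ell(\varepsilon,u)=\rho(\varepsilon+\bar u)-\rho(\varepsilon)+\phi(\varepsilon)(u-\bar u),\qquad Q_n(u)=P_n\ell(\varepsilon,u)+P(u-\bar u)^2.$$

In $Q_n$, the argument $u$ is a function of $z$. Three properties are immediate.

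- If $\|f-m\|_\infty\le c_0$, then $Q_n(m-f)=L_n(f)-L_n(m)$.
- By A4 and (B.3), $\mathrm EQ_n(u)\asymp\|u\|^2$ for every nonrandom $u$.
- $|\partial_u\ell(\varepsilon,u)-\phi(\varepsilon)|\le\psi(|u|)$. In particular, $\ell$ is Lipschitz in $u$ with constant $|\phi(\varepsilon)|+C$.

#### B.2. A bound common to the three steps

**Lemma 1.** *Let $V$ be a space of functions with orthonormal basis $u_1,\dots,u_d$ for some norm $\|\cdot\|$. Let $(\ell_i,L_i,z_i)$ be independent, where $\ell_i$ is $L_i$-Lipschitz and $\ell_i(0)=0$. For constants $w_i\ge0$ and $\eta>0$,*

$$\mathrm E\sup_{u\in V}\Big[\Big|\sum_iw_i\{\ell_i(u(z_i))-\mathrm E\ell_i(u(z_i))\}\Big|-\eta\|u\|^2\Big]\le\frac2\eta\sum_iw_i^2\,\mathrm E\Big\{L_i^2\sum_bu_b(z_i)^2\Big\}.$$

*Proof.* The two one-sided suprema are nonnegative, so it suffices to bound each by half the right side. Introduce an independent copy of the sample and independent signs $\sigma_i$. This bounds either expectation by

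$$2\,\mathrm E\sup_u\Big\{\sum_i\sigma_iw_i\ell_i(u(z_i))-\frac\eta2\|u\|^2\Big\}.$$

For any functional $A$ and any $L$-Lipschitz function $\ell$,

$$\begin{aligned}\mathrm E_\sigma\sup_u\{A(u)+\sigma\ell(u(z))\}&\le\tfrac12\sup_{u,u'}\{A(u)+A(u')+L|u(z)-u'(z)|\}\\&=\mathrm E_\sigma\sup_u\{A(u)+\sigma Lu(z)\}.\end{aligned}$$

We may thus replace $\ell_i(u(z_i))$ by $L_iu(z_i)$, one index at a time. The supremum then equals $(2\eta)^{-1}\sum_b\{\sum_i\sigma_iw_iL_iu_b(z_i)\}^2$. Take expectations. ∎

**Lemma 2.** *Let $V$ be a nonrandom $d$-dimensional space of functions that vanish unless $x_k$ lies in an interval $I$. Suppose that, for each $t$, the sections $u(t,\cdot)$ span at most $d'$ dimensions. Then, for all $u\in V$,*

$$c\|u\|^2-Z_V-|I|W\le Q_n(u)\le C\|u\|^2+Z_V+|I|W.$$

*Here $Z_V,W\ge0$, $\mathrm EZ_V\lesssim d/M+\lambda d'/n$, $\mathrm EW\lesssim1/n$, and $W$ does not depend on $V$ or $I$.*

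*Proof.* Let $\mathcal F$ be generated by the $U_i$ and, under D1, the $\mathbf X_i$. Given $\mathcal F$, the observations are independent. Lemma 1, applied conditionally, and A4 give

$$|Q_n(u)-\mathrm E\{Q_n(u)\mid\mathcal F\}|\le\eta\|u\|^2+Z',\qquad\mathrm EZ'\lesssim d/M.$$

Now put $\ell_{it}(s)=\mathrm E\{\ell(U_i(t)+e,s)\mid U_i\}$. For fixed $t$, these functions are independent, and their Lipschitz constants have bounded second moments.

Under D0, $\mathrm E(P_n\ell\mid\mathcal F)=\int n^{-1}\sum_i\ell_{it}(u(z))\,dP(z)$. By Lemma 1 for the space of constants, the integrand differs from its mean by at most $\eta u(z)^2+W_t$, where $\mathrm EW_t\lesssim1/n$. It vanishes when $x_k\notin I$. The total deviation is therefore at most $\eta\|u\|^2+|I|W$, with $W=C\int W_t\,dt$.

Under D1, $\mathrm E(P_n\ell\mid\mathcal F)$ is the integral of $n^{-1}\sum_i\ell_{it}(u(t,\mathbf X_i(t)))$ against the law of $T$. Apply Lemma 1 at each $t$ to the sections, with the norm of $L_2(P(\cdot\mid t))$, and integrate. The deviation is at most $\eta\|u\|^2+Z''$, where $\mathrm EZ''\lesssim d'/n$.

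Since $\mathrm EQ_n(u)\asymp\|u\|^2$, a small fixed $\eta$ completes the proof. ∎

Call a minimizer of $f\mapsto Q_n(m-f)$ over a set $\mathcal A$ an *auxiliary fit*.

**Lemma 3.** *Let $K,K'=O(h)$. There is a variable $Z=O_p(\kappa^2+1/n)$ such that the following hold for every affine subspace $\mathcal A$ of $\mathcal G(K,K')$, even one that depends on the data.*

*(i) Auxiliary fits exist, and each satisfies $\|\tilde f-m\|^2\lesssim\inf_{f\in\mathcal A}\|f-m\|^2+Z$.*

*(ii) If every auxiliary fit has $\|\tilde f-m\|_\infty<c_0$, then these fits are exactly the minimizers specified in Section 2.2, and they are local minimizers of $L_n$ on $\mathcal A$.*

*Proof.* Apply Lemma 2 to the span of $\mathcal G(K,K')$ and $m$, with $I=[0,1]$, $d\lesssim h^2$ and $d'\lesssim h$. The lower bound makes the continuous criterion coercive, so a minimizer exists. The inequality $Q_n(m-\tilde f)\le Q_n(m-f)$ then gives (i).

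In (ii), the auxiliary fits are exactly the minimizers of $L_n$ subject to $\|f-m\|_\infty\le c_0$, and all are interior. If $\rho$ is convex, they are global minimizers. A further global minimizer would be joined to them by a segment of minimizers meeting $\|f-m\|_\infty=c_0$, which is impossible. ∎

#### B.3. The initial estimators

Fix $k\ge1$ and use the knots of Step I. A *cell* is a set $D=\{t\in J,\ x_k\in I\}$, where $J$ and $I$ are knot intervals. A *step function* is a nonnegative constant, or a nonnegative function of one covariate $x_l$, $l\ne k$, that is constant on knot intervals. Lemma 4 limits the influence of the other components on a cell.

**Lemma 4.** *For each cell $D$ there is a variable $Y_D\ge0$ such that, for all step functions $s$,*

$$h^2P_n\{\psi(s)1_D\}\le C(\|s\|+\delta)+Y_D.$$

*Moreover, $\mathrm EY_D^2\lesssim\kappa^2+o(1/n)$, uniformly in $D$.*

*Proof.* It suffices to treat one $l$. Cut $D$ into boxes $A_b$ along the knots of $x_l$, and put $F_b(a)=h^3P_n\{\psi(a)1_{A_b}\}$. (If $p=1$, only constants occur, and the same argument applies to $D$ undivided, with $h^2$ in place of $h^3$.)

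One visit falls in $A_b$ with probability $O(h^{-3})$. Two given visits of the same subject both do so with probability $O(h^{-6}+\lambda h^{-4})$, because their times are independent. By (B.3), $\mathrm E_t\psi^2(a)\lesssim a$. Independence of subjects and the Cauchy–Schwarz inequality give

$$\mathrm EF_b(a)\lesssim a,\qquad\mathrm{Var}\,F_b(a)\lesssim a(h\kappa^2+1/n).$$

Let $\chi_b$ be the sum of $|F_b(a)-\mathrm EF_b(a)|/a$ over $a=\delta,2\delta,4\delta,\dots$. By Minkowski's inequality,

$$\mathrm E\chi_b^2\lesssim(h\kappa^2+1/n)/\delta\le h\kappa+n^{-1/2}\to0.$$

Monotonicity gives $F_b(a)\le(C+\chi_b)(2a+\delta)$ for all $a\ge0$. If $s$ takes the value $s_b$ on $A_b$, then, on the event $h^{-1}\sum_b\chi_b^2\le1$, the Cauchy–Schwarz inequality yields

$$h^2P_n\{\psi(s)1_D\}=h^{-1}\sum_bF_b(s_b)\le C_*(\|s\|+\delta).$$

Thus the variable

$$Y=\sup_s\big[h^2P_n\{\psi(s)1_D\}-C_*(\|s\|+\delta)\big]_+$$

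satisfies $\pi:=\Pr(Y>0)\to0$, uniformly in $D$.

Define $Y_i$ in the same way, omitting the terms of subject $i$. Since $0\le\psi\le C$,

$$0\le Y-Y_i\le\Gamma_i1\{Y>0\},\qquad\Gamma_i=\frac{Ch^2}{nn_i}\sum_j1_D(z_{ij}).$$

Here $\mathrm E\Gamma_i\lesssim1/n$. Two visits of a subject are independent under D0, and both fall in $D$ with probability $O(h^{-3})$ under D1. Hence $\sum_i\mathrm{Var}\,\Gamma_i\lesssim h^2/M+\lambda h/n$.

The Efron–Stein inequality states that a square-integrable function $Y$ of independent variables satisfies $\mathrm{Var}\,Y\le\sum_i\mathrm E(Y-Y_i)^2$ whenever $Y_i$ does not involve the $i$th variable (Boucheron, Lugosi and Massart (2013, Theorem 3.1)). It gives

$$\mathrm{Var}\,Y\le2\sum_i\mathrm{Var}\,\Gamma_i+2\pi\sum_i(\mathrm E\Gamma_i)^2\lesssim\kappa^2+\pi/n.$$

Finally, $(\mathrm EY)^2\le\pi\,\mathrm EY^2$, so $\mathrm EY^2\le\mathrm{Var}\,Y/(1-\pi)$. ∎

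**Proposition 1.** *Under the conditions of Theorem 1, $\|\hat\alpha_{k,\rm I}-\alpha_k\|=O_p(\delta)$ for $k=0,\dots,p$.*

*Proof.* Let $f^*=\alpha_0^*+\sum_k\alpha_k^*\beta_k^*$ be built from S1, and put $R=m-f^*$, so that $\|R\|_\infty\lesssim\delta$. Let $\tilde f$ be an auxiliary fit for Step I, and write $f^*-\tilde f=\sum_{l=0}^pg_l$ in centered components. All bounds below hold simultaneously for every such fit. By Lemma 3(i) and (B.2),

$$\xi:=\delta^2+W+\sum_l\|g_l\|^2=O_p(\delta^2).$$

Fix $k\ge1$, and put $v=R+\sum_{l\ne k}g_l$. Let $\mathcal T=\mathcal S(\hbar_{\rm C})\otimes\mathcal S(\hbar_{\rm A})$, acting on $(t,x_k)$. This space lies in $\mathcal G(\hbar_{\rm C},\hbar_{\rm A})$, so $g_k$ minimizes $Q_n(v+g)$ over $g\in\mathcal T$. Let $I_1,I_2,\dots$ be the successive knot intervals for $x_k$, and let $1_a$ be the indicator of the strip $\{x_k\in I_a\}$. Define

$$\mathcal E_a(g)=h\|g1_a\|^2,\qquad G_a(g)=h\{Q_n((v+g)1_a)-Q_n(v1_a)\}.$$

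Since $Q_n$ is additive over strips, $g_k$ minimizes $\sum_aG_a(g)$.

*(a) A bound on each strip.* We claim that, for all $g\in\mathcal T$,

$$c\,\mathcal E_a(g)-C\xi-\zeta_a\le G_a(g)\le C\mathcal E_a(g)+C\xi+\zeta_a,\tag{B.4}$$

where $\zeta_a\ge0$ and $\mathrm E\zeta_a\lesssim\kappa^2+o(1/n)$, uniformly in $a$. Lemma 2, with $V=\mathcal T1_a$, $d\lesssim h$ and $d'\le q$, gives these bounds for $hQ_n(g1_a)$. It remains to control $G_a(g)-hQ_n(g1_a)$.

For $0<\eta\le1$, the bound on $\partial_u\ell$ gives, with $\varepsilon$ suppressed,

$$\begin{aligned}|\ell(v+g)-\ell(v)-\ell(g)|&\le2(|v|\wedge|g|)\,\psi(|v|+|g|)\\&\le2|g|\{\eta\psi(2|g|)+\psi(2|v|/\eta)\}.\end{aligned}$$

For the last step, consider $|v|\le\eta|g|$ and $|v|>\eta|g|$ separately. The corresponding difference for $(u-\bar u)^2$ is at most $2|v||g|$, because that function has a 2-Lipschitz derivative.

On the cell $D=J\times I_a$, let $\gamma_J=\sup_D|g|$. Replace $|g_0|$ by its maximum on $J$, and each $|g_l|$, $l\ne0,k$, by its maxima on the rectangles $J\times I'$, where $I'$ is a knot interval for $x_l$. Adding $\|R\|_\infty$ to the first of these bounds shows that $|v|$ is at most a sum of $p$ step functions $s_l$ on $D$. Hence $\psi(2|v|/\eta)\le\sum_l\psi(2ps_l/\eta)$. Put $\nu_J^2=\sum_l\|s_l\|^2$. By S2,

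$$h^{-1}\sum_J\gamma_J^2\lesssim\mathcal E_a(g),\qquad h^{-1}\sum_J\nu_J^2\lesssim\xi.$$

Applying Lemma 4 on each cell, we obtain

$$\begin{aligned}|G_a(g)-hQ_n(g1_a)|&\lesssim h^{-1}\sum_J\gamma_J\big(\eta\gamma_J+\nu_J/\eta+\delta+Y_{J\times I_a}\big)\\&\lesssim\eta\,\mathcal E_a(g)+\eta^{-3}\Big(\xi+h^{-1}\sum_JY_{J\times I_a}^2\Big).\end{aligned}$$

A small fixed $\eta$ proves (B.4).

*(b) Hole-filling.* Fix a strip $a_0$, and for $j\ge0$ put $H_j=\sum_{|a-a_0|\le j}\mathcal E_a(g_k)$. Expand $g_k=\sum_b\theta_b(t)B_b(x_k)$. Delete every term whose B-spline is nonzero on some $I_a$ with $|a-a_0|\le j$, and call the result $g$. By S3:

- $g=0$ on the strips with $|a-a_0|\le j$;
- $g=g_k$ on the strips with $|a-a_0|\ge j+q$;
- $\mathcal E_a(g)\lesssim\mathcal E_a(g_k)$ on every strip.

The inequality $\sum_aG_a(g_k)\le\sum_aG_a(g)$ and (B.4) now give

$$cH_{j+q}\le C(H_{j+q}-H_j)+C\sum_{|a-a_0|\le j+q}(\xi+\zeta_a).$$

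Thus $H_j\le\vartheta H_{j+q}+\sum_{|a-a_0|\le j+q}(\xi+\zeta_a)$, where $\vartheta=1-c/C\in(0,1)$. The sequence $H_j$ is eventually constant, so iterating from $j=0$ yields

$$\mathcal E_{a_0}(g_k)\lesssim\xi+\sum_a\vartheta^{|a-a_0|/q}\zeta_a.\tag{B.5}$$

*(c) Consequences.* Choose $a_0$ with $x_{k0}\in I_{a_0}$. By S2 and (B.5),

$$\int g_k(t,x_{k0})^2\,dt\lesssim\mathcal E_{a_0}(g_k)=O_p(\delta^2).$$

Taking instead the maximum over $a_0$, and using $h^2=O(n)$,

$$\|g_k\|_\infty^2\lesssim h\xi+h\sum_a\zeta_a=O_p(h\delta^2+h^2\kappa^2)+o_p(h^2/n)=o_p(1).$$

Also $\|g_0\|_\infty^2\lesssim h\xi=o_p(1)$. Therefore $\|\tilde f-m\|_\infty=o_p(1)$, and Lemma 3(ii) identifies $\tilde f$ with the Step I fit, with probability tending to one.

It follows that $\|\hat f_0-\alpha_0\|$ and $\|\hat f_k(\cdot,x_{k0})-\beta_k(x_{k0})\alpha_k\|$ are $O_p(\delta)$. The denominator of $\hat\alpha_{k,\rm I}$ is then $\beta_k(x_{k0})+O_p(\delta)$, and $\beta_k(x_{k0})\ne0$. ∎

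#### B.4. Proof of Theorem 1

Put $\delta_{\rm A}^2=K_{\rm A}^{-2r}+\kappa^2+1/n$ and $\delta_{\rm C}^2=K_{\rm C}^{-2r}+\kappa^2+1/n$. Then $\delta\lesssim\delta_{\rm A}\lesssim\delta_{\rm C}$, while $K_{\rm A}\delta_{\rm A}^2\to0$ and $K_{\rm C}\delta_{\rm C}^2\to0$.

*Passage to the MSE.* Let $K=O(h)$, and let $\hat p_I$ be the fraction of the $N$ values of $t$, or of $x_k$, that lie in a knot interval $I$. Then

$$\sum_I\mathrm{Var}\,\hat p_I\le\frac1N+\lambda\frac{\sum_in_i^2}{N^2}\le\kappa^2,$$

so $K\max_I\hat p_I\le C+O_p(K\kappa)=O_p(1)$. By S1 and S2, uniformly in $s\in\mathcal S(K)$,

$$\text{MSE of }s\text{ as an estimator of }g\ \le\ O_p(1)\,(\|s-g\|^2+K^{-2r}).\tag{B.6}$$

It therefore suffices to prove the $L_2$ bounds.

*Step II.* The candidate fits form an affine subspace of $\mathcal G(\hbar_{\rm C},K_{\rm A})$. By Proposition 1, the choice $\check\beta_k=\beta_k^*$ is within $O_p(\delta_{\rm A})$ of $m$. By Lemma 3(i) and (B.2), every auxiliary fit thus satisfies

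$$\|\hat\alpha_{k,\rm I}\check\beta_k-\alpha_k\beta_k\|=O_p(\delta_{\rm A}).$$

Both $\hat\alpha_{k,\rm I}$ and $\alpha_k$ integrate to one, so integrating out $t$ gives $\|\check\beta_k-\beta_k\|=O_p(\delta_{\rm A})$. By (B.1), all components of the fit are uniformly consistent, and Lemma 3(ii) applies.

The average $N^{-1}\sum_{ij}\beta_k(x_{ijk})$ has mean zero and variance $O(\kappa^2)$. Together with (B.6), this gives $\mu_k=O_p(\delta_{\rm A})$. Hence $\|\hat\beta_k-\beta_k\|=O_p(\delta_{\rm A})$.

*Step III.* The candidate fits form a subspace of $\mathcal G(K_{\rm C},K_{\rm A})$, and the choice $a_k=\alpha_k^*$ is within $O_p(\delta_{\rm C})$ of $m$. For an auxiliary fit $\tilde f$, put $d_k=a_k-\alpha_k$. By Lemma 3(i),

$$\Big(d_0-\sum_k\mu_kd_k\Big)+\sum_kd_k\check\beta_k=\tilde f-m-\sum_k\alpha_k(\hat\beta_k-\beta_k)$$

has norm $O_p(\delta_{\rm C})$. By (B.2), so does $d_0-\sum_k\mu_kd_k$, and so does each $d_k\check\beta_k$.

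Now $\|d_k\check\beta_k\|\asymp\|d_k\|\,\|\check\beta_k\|$, and $\|\check\beta_k\|\to\|\beta_k\|>0$ in probability. Hence $\|d_k\|=O_p(\delta_{\rm C})$ for $k\ge1$, and then for $k=0$. Again (B.1) shows that Lemma 3(ii) applies. Finally, $\int_0^1a_k=1+O_p(\delta_{\rm C})$ for $k\ge1$, so normalization preserves the rate. ∎

#### B.5. Proof of Corollary 1

The hypotheses give $\hbar_{\rm A}\asymp\hbar_{\rm C}\asymp K_{\rm A}$ and $\kappa^2=o(K_{\rm A}^{-2r})$. Since $r\ge1$, it follows that $h\kappa\to0$ and $h^2=O(n)$. Apply Theorem 1, taking $K_{\rm C}=K_{\rm A}$ for the first claim, because $\hat\beta_k$ does not depend on $K_{\rm C}$.

If $\max_in_i=O(h)$, then $M\lesssim nh$ and $\sum_in_i^2/N^2\lesssim h/n\lesssim h^2/M$. The additional condition under D1 then follows from (3.1). ∎
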